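# Non-parametric Conditional Independence Testing Given Categorical Variables: Minimax Rates and the Distance Between Categories

Claude

*Autonomous unpublished manuscript*

## Abstract

A conditional independence test for mixed-type data must decide whether to compare observations from different categories. We determine how much such comparisons can help when $X$ and $Y$ are real-valued and $Z$ is categorical. The continuous marginals of $X$ and $Y$ may change arbitrarily between categories. The copula densities are bounded and have known Sobolev smoothness $s\ge1$. For every vector of category sizes we find, up to constant factors, the smallest conditional mutual information that can be reliably detected. If the copula may vary between categories, a sum of within-category rank statistics is minimax optimal. If the copula is common, two categories of sizes $n_z,n_{z'}\ge4$ enter the optimal rate as if they were at distance $(1/n_z+1/n_{z'})^{1/2}$. For $m$ categories of size $r\ge4$, this rate has four regimes. It equals the rate of a single pooled sample when $m\le r^{s-1/2}$. Once $m\ge r^{2s-1}(\log r)^{2s+1}$, knowing that the dependence is identical in all categories gains at most a constant factor.

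## 1 Introduction

Conditional independence testing (CIT) is the basic operation of constraint-based causal discovery, and conditioning sets often contain categorical variables. These split the sample into *clusters*, one for each combination of categories. A few such variables already produce many clusters of very different sizes.

Nearest-neighbor tests based on conditional mutual information (CMI) handle clusters through a metric. Mesner and Shalizi (2021) place distinct categories at distance one, so neighbors can come from other clusters. Popescu, Gerhardus and Runge (2023) place them at infinite distance. In their experiments, the first choice is slightly better in some settings where all clusters carry dependence. The second is better when only one cluster does, and it is less sensitive to preprocessing. They also stress that clusters need enough samples. This raises two questions about all tests. When does keeping clusters apart lose power? And how much can a cluster of a given size contribute?

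We answer both questions for real-valued $X,Y$ and categorical $Z$. We allow arbitrary continuous marginals in every cluster, so that no preprocessing is privileged. We assume bounded copula densities of known Sobolev smoothness $s\ge1$. In this setting we contribute (1) the minimax detection rate for cluster-specific dependence, attained without comparing observations across clusters, (2) the minimax rate for dependence shared by all clusters, which shows when and by how much pooling helps, and (3) rank tests that attain these rates and control the false positive rate at every sample size. Both rates hold for every vector of cluster sizes, and the upper and lower bounds match without logarithmic gaps.

## 2 Background and related work

### 2.1 Preliminaries

We condition on the observed values of $Z$. Cluster $z\in\{1,\dots,m\}$ then contains $n_z$ iid pairs $(x_i,y_i)$, and the clusters are independent. Put $n=\sum_z n_z$ and $p_z=n_z/n$.

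In cluster $z$, the marginal distribution functions are continuous and otherwise arbitrary, and the copula has density $1+g_z$ on $[0,1]^2$. The null hypothesis $H_0: X\perp\!\!\!\perp Y\mid Z$ says that every $g_z$ vanishes. With $Z$ distributed according to $(p_z)$,

$$I(X;Y|Z)=\sum_z p_zI(g_z),\qquad I(g)=\int(1+g)\log(1+g).$$

Fix $s\ge1$, $L>0$ and $\alpha\in(0,1/2)$. Let $\mathcal G$ be the set of $g$ such that $1+g$ is a copula density, $\|g\|_\infty\le L$, and $\|g\|_{H^s}\le L$. Here $H^s$ is the $L^2$-Sobolev space on the square. Writing $\|\cdot\|$ for the $L^2$-norm, we have on $\mathcal G$

$$\frac{\|g\|^2}{2(1+L)}\le I(g)\le\|g\|^2\le L^2. \tag{1}$$

A test *detects* a set of alternatives if it rejects with probability at most $\alpha$ under every null distribution, and with probability at least $1-\alpha$ under every member of the set. We study two thresholds:

- $\delta_{\rm free}$ is the infimum of the $\delta$ for which some test detects all alternatives with $g_1,\dots,g_m\in\mathcal G$ and $I(X;Y|Z)\ge\delta$.
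- $\delta_{\rm com}$ is defined in the same way, with the added restriction $g_1=\dots=g_m$.

The restriction to a common copula is known as the simplifying assumption. It holds whenever $X$ and $Y$ are cluster-specific strictly increasing functions of two noise variables whose joint law does not depend on $Z$.

The constants $c,C$, and those implied by $\asymp$, depend only on $s,L,\alpha$ and on indicated subscripts. They never depend on $m$ or on the cluster sizes.

### 2.2 CIT in the mixed variables case

**Nearest-neighbor tests.** Runge (2018) combines a CMI estimator with local permutations. Zan et al. (2022), Huegle, Hagedorn and Schlosser (2023), and Popescu et al. (2023) adapt this approach to mixed data. Gao, Gan and Ghosal (2026) match categories exactly and study power along fixed mixture alternatives.

**Tests with small strata.** Kang, Mao and Ma (2026) prove consistency with bounded stratum sizes when the association has a common direction. Chen, Hore and Barber (2026) compare permutations within small bins to likelihood ratio tests that know the alternative. Our alternatives range over a smoothness class, and cluster size then affects the exponent of the rate.

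### 2.3 Minimax and rank-based testing

**Minimax rates.** For one cluster, the squared $L^2$ separation rate $n^{-2s/(2s+1)}$ is classical; see Ingster (1989) and Berrett, Kontoyiannis and Samworth (2021). Canonne et al. (2018) treat fully discrete CIT by summing unbiased within-cluster statistics, an idea we also use. Neykov, Balakrishnan and Wasserman (2021) and Kim et al. (2022) treat continuous $Z$ under smoothness of the conditional laws. We know of no published determination of $\delta_{\rm free}$ or $\delta_{\rm com}$ for general cluster sizes.

**Rank patterns.** The law of the ranks of four observations characterizes independence, whereas that of three does not (Yanagimoto 1970; Král' and Pikhurko 2013). Baringhaus and Grübel (2026) study the efficiency of the resulting one-sample tests. These qualitative facts explain why the number four appears below.

**Binomial mixtures.** Our pooled statistic uses the classical relation between Legendre and discrete orthogonal polynomials (see Diaconis, Khare and Saloff-Coste 2008). Lee and Kennedy (2026) use related degree-specific weights to estimate a binomial mixing density. A resolution limit of the form $(r\log m)^{-1/2}$ appears for binomial mixtures in Vinayak et al. (2019).

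## 3 Proposed tests

### 3.1 Motivation: Two resolution limits of ranks

In a cluster of size $r$, a rank locates an observation on the copula scale to within about $r^{-1/2}$. Different clusters cannot be aligned more finely than this. Inside a cluster, however, adjacent ranks identify points that are only about $1/r$ apart.

Dependence at a length scale $h$ between these limits is therefore visible within clusters but hard to match across them. Below $1/r$ it also fades within clusters, though only polynomially. Our results make this precise through the *effective number of pairs*

$$\mathcal N(h)=\sum_{z:\,n_z\ge4}n_z^2\min\{1,n_zh\}^6+\sum_{z,z':\,n_z,n_{z'}\ge4}n_zn_{z'}\exp\Big(-\frac{1/n_z+1/n_{z'}}{h^2}\Big). \tag{2}$$

The second sum applies a Gaussian kernel of width $h$ to the "distance" $(1/n_z+1/n_{z'})^{1/2}$. We also write

$$\omega(t)=\min\{t^2,t^8\}.$$

### 3.2 Definition and intuition of the statistics

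**Within-cluster statistic.** Consider a cluster of size $r\ge4$ and a resolution $h\in(0,1]$.

For $r\ge8$, let $q=\lceil1/h\rceil$ if $rh>8$, and $q=\lfloor r/4\rfloor$ otherwise. Cut the $x$-axis at the values of $q$ observations, and the $y$-axis at those of $q$ others. This is a rank version of random binning (Rahimi and Recht 2007). Let $e(x,y)$ be the indicator vector of the grid cell containing $(x,y)$. Form $N=\lfloor r/4\rfloor$ disjoint pairs $(i_t,j_t)$ from the remaining observations, and put

$$D_t=e(x_{i_t},y_{i_t})-e(x_{i_t},y_{j_t}),\qquad T^0=\frac{q^2}{N(N-1)}\sum_{t\ne t'}\langle D_t,D_{t'}\rangle .$$

For $4\le r\le7$, write $a_{ij}=\mathbf 1\{x_i<x_j\}$ and $b_{ij}=\mathbf 1\{y_i<y_j\}$, and use a four-point statistic of Yanagimoto's type:

$$T^0=a_{14}b_{14}a_{24}(b_{24}-2b_{34})+2a_{13}a_{23}b_{14}b_{24}-\tfrac19 .$$

In both cases set $T(h)=T^0/\min\{1,rh\}^4$. The *within-cluster test* uses a weighted sum $\sum_z a_zT_z(h_z)$ of these statistics.

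**Pooled statistic.** Let $h\le1/6$ and $d=\lfloor1/(6h)\rfloor$, and use only clusters with $n_zh>8$. In each of them take three disjoint groups of $N=\lfloor n_z/3\rfloor$ observations. For observation $i$ of the third group, let $B_i$ count the $x$-values of the first group below $x_i$. Let $B_i'$ count the $y$-values of the second group below $y_i$.

Let $P_j$ and $P_j^N$ be the orthonormal polynomials, with positive leading coefficients, of the uniform laws on $[0,1]$ and on $\{0,\dots,N\}$. Define $S_z\in\mathbb R^{d\times d}$ by

$$S_z(j,l)=\frac{1}{N\sqrt{\lambda_j\lambda_l}}\sum_iP^N_j(B_i)P^N_l(B'_i),\qquad \lambda_j=\prod_{k=1}^j\frac{N+1-k}{N+1+k},\qquad 1\le j,l\le d.$$

This estimates Legendre coefficients of the copula density without bias. The *pooled test* uses

$$\sum_{z\ne z'}b_zb_{z'}\langle S_z,S_{z'}\rangle,\qquad b_z\propto n_ze^{-1/(n_zh^2)},\qquad \sum_zb_z=1. \tag{3}$$

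Its weights are those of the second sum in (2). Both tests are calibrated by within-cluster permutations, as described in Sec. A of the Supplementary Material (SM).

### 3.3 Theoretical guarantees

All results are for the model of Sec. 2.1. The main difficulty in the lower bound is to hide a single copula from clusters of all sizes at once.

**Lemma 1.** *For every integer $J\ge4$ and every $0<\eta\le c$, there is a finitely supported prior on $\{g\in\mathcal G: I(g)\ge c\eta^2J^{-2s}\}$ with the following property. Suppose that $\mathcal N(1/J)\le J^{4s+2}$ and that all clusters share one $g$ drawn from the prior. Then the joint law of the within-cluster ranks is within $C\sqrt\eta$ of its null law in total variation.*

*Proof sketch.* We give random signs to $J^2$ oscillating functions, with frequencies arranged in weighted pairs. For $4\le n_z\le J$, the pairing cancels the leading effect on adjacent ranks. For $n_z>J$, we reveal the data on the Gaussian scale up to a shift and use an exact formula for the second moment of the likelihood ratio. A small polynomial correction makes all clusters with $n_z\le3$ exactly uninformative. The full proof is in SM Sec. C. $\square$

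**Theorem 2 (cluster-specific dependence).** *For all $m$ and $n_1,\dots,n_m$,*

$$\delta_{\rm free}\asymp\rho:=\max\Big\{\sum_zp_zh_z^{2s}\ :\ h_z\in[0,1],\ \sum_{z:\,n_z\ge4}h_z^{4s}\,\omega(n_zh_z)\le1\Big\}.$$

*A within-cluster test attains this rate.*

**Theorem 3 (common dependence).** *For all $m$ and $n_1,\dots,n_m$,*

$$\delta_{\rm com}\asymp h_*^{2s},\qquad h_*=\max\{h\in(0,1]:\ h^{4s+2}\mathcal N(h)\le1\}.$$

*A within-cluster test or the pooled test attains this rate, depending on the cluster sizes. If $\min_zn_z\ge6/h_*$, the rate is unchanged when all marginals are restricted to be normal with unit variance and unknown cluster-specific means.*

The lower bounds apply to all tests, whether or not they use ranks. The SM contains all proofs.

## 4 Evaluation of the rates

**Corollary 4.** *For $m$ clusters of equal size $r\ge4$,*

$$\delta_{\rm free}\asymp\max\big\{(mr^2)^{-s/(2s+1)},\ (mr^8)^{-s/(2s+4)}\big\},$$

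*and $\delta_{\rm com}$ has the following order.*

| Regime | Number of clusters | $\delta_{\rm com}$ |
|---|---|---|
| I | $m\le r^{s-1/2}$ | $(mr)^{-2s/(2s+1)}$ |
| II | $r^{s-1/2}\le m\le r^{2s-1}(\log r)^{2s+1}$ | $[\,r\log(em/r^{s-1/2})\,]^{-s}$ |
| III | $r^{2s-1}(\log r)^{2s+1}\le m\le r^{4s}$ | $(mr^2)^{-s/(2s+1)}$ |
| IV | $m\ge r^{4s}$ | $(mr^8)^{-s/(2s+4)}$ |

**Value of pooling.** In regime I, the clusters are as useful as one sample of size $n$, and a common copula improves the threshold by a factor of order $m^{s/(2s+1)}$. In regime II, a polynomial increase in the number of clusters yields only a logarithmic gain. In regimes III and IV, keeping clusters apart is rate optimal even if they all carry the same dependence.

**Role of the marginals.** The last statement of Theorem 3 applies whenever $m\le c\,r^{4s}$. Two unknown means per cluster thus suffice to produce regimes II and III. With known means, one could merge the clusters and keep the rate of regime I.

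**Samples per cluster.** Clusters of size at most three do not enter (2), however many there are. Clusters of size four give the rate $n^{-s/(2s+4)}$. For $s=1$ this is $n^{-1/6}$, compared with $n^{-2/3}$ for a single cluster.

**Unequal clusters.** Suppose half the data form one cluster and the rest form clusters of size four. Then $\delta_{\rm free}\asymp n^{-s/(2s+4)}$, whereas $\delta_{\rm com}\asymp n^{-2s/(2s+1)}$.

## 5 Discussion and conclusion

In our model, the principle behind the infinite distance of Popescu et al. (2023) loses at most a constant factor when dependence may differ between clusters. For a common copula and equal cluster sizes, it remains optimal once the clusters are numerous enough. With fewer clusters, pooling improves the rate. The distance that governs this improvement shrinks with the cluster sizes and is unrelated to measurement units.

These results concern what any test can achieve. They do not show that a particular nearest-neighbor statistic is optimal. Our tests split the sample and are tuned to $s$, and we have not optimized their constants or studied them numerically. The power guarantees exclude unbounded copula densities, including those of correlated Gaussians, although the level guarantee needs no smoothness. Adaptation to $s$, the case $s<1$, vector-valued $X$ and $Y$, and continuous components of $Z$ are not treated here.

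# SUPPLEMENTARY MATERIAL

## A Within-cluster permutation test

Under $H_0$, the $x$-ranks and $y$-ranks of all clusters are independent uniform permutations. The null law of a rank statistic is therefore obtained by independently permuting the $x$-values and the $y$-values within each cluster. We reject when the statistic exceeds the $(1-\alpha)$-quantile of this law, which gives level $\alpha$.

If the null mean is zero and the null variance is at most $v$, this quantile is at most $\sqrt{v/\alpha}$ by Chebyshev's inequality. When analyzing ranks we take the marginals to be uniform and write $(U_i,V_i)$ for the observations.

## B Proofs of the upper bounds

Sobolev interpolation gives $\|\nabla g\|\le C\|g\|^{1-1/s}$ on $\mathcal G$. By Young's inequality, for every $\tau>0$,

$$h^2\|\nabla g\|^2\le\tau\|g\|^2+C_\tau h^{2s}. \tag{4}$$

Let $\ell(u)$ be the length of the interval containing $u$ after $q\geq1$ independent uniform cuts of $[0,1]$. The distance from $u$ to either endpoint exceeds $t$ with probability at most $(1-t)^q$. Also, $\ell(u)<t\le1$ requires a cut within distance $t$ of $u$. Hence

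$$\mathbb E\,\ell(u)\le\frac2{q+1},\qquad \mathbb E\,\ell(u)^2\le\frac C{q^2},\qquad \mathbb P(\ell(u)<t)\le2qt. \tag{5}$$

In our grids, the area $a(u,v)$ of the cell containing $(u,v)$ is a product of two independent such lengths.

**Lemma 5.** *For each $\tau\in(0,1)$ there is $\kappa>0$ such that the following holds for all $r\ge4$, $h\in(0,1]$ and $g\in\mathcal G$. With $\omega=\omega(rh)$, one can write $T(h)=Q+\xi$, where $Q=0$ if $g=0$, and*

$$\mathbb E\xi=0,\qquad \mathbb E\xi^2\le C\Big(\frac1\omega+\frac{\|g\|^2}{\sqrt\omega}\Big),\qquad \mathbb E\big(\|g\|^2-Q/\kappa\big)_+\le\tau\|g\|^2+C_\tau h^{2s}.$$

**Proof.** First let $r\ge8$ and condition on the grid, with cells $R$. The $D_t$ are iid with mean $\mu=(\int_Rg)_R$ and covariance $\Sigma\preceq C\operatorname{diag}(|R|)$. Thus $T^0$ has conditional mean $Q^0=q^2|\mu|^2\le q^2\int g^2a$ and conditional variance

$$q^4\Big(\frac4N\mu^\top\Sigma\mu+\frac{2\|\Sigma\|_F^2}{N(N-1)}\Big)\le Cq^4\Big(\frac1r\int g^2a^2+\frac1{r^2}\int a\Big).$$

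By (5),

$$\mathbb E(T^0-Q^0)^2\le C\big(\|g\|^2/r+q^2/r^2\big),\qquad \mathbb E(T^0)^2\le C. \tag{6}$$

The second bound is trivial for $r\le7$.

*Case $rh>8$.* Take $Q=Q^0$. The bounds on $\xi$ follow from (6). Let $\bar g$ be the cellwise average of $g$. Since $Q=q^2\int\bar g^2a$,

$$\|g\|^2-Q/\kappa\le\|g-\bar g\|^2+\int g^2\,\mathbf 1\{q^2a<\kappa\}.$$

By the Poincaré inequality on rectangles and (5), the right side has expectation at most $Ch^2\|\nabla g\|^2+4\sqrt\kappa\,\|g\|^2$. Apply (4) and take $\kappa$ small.

*Case $rh\le8$.* Take $Q=\mathbb ET(h)$. Then $\mathbb E\xi^2\le C/\omega$ by (6). Expand $g=\sum_{j,l\ge1}\hat g_{jl}\,e_j\otimes e_l$, where $e_j(u)=\sqrt2\cos\pi ju$. We claim that

$$\mathbb ET^0\ge c(rh)^4\sum_{j,l\le1/h}\hat g_{jl}^2. \tag{7}$$

The sum is at least $\|g\|^2-h^2\|\nabla g\|^2$, so (7) and (4) finish the proof.

For $r\ge8$ we have $q\ge2$ and $q\asymp r$. Two points $u,u'$ share a grid interval with probability $k(u-u')$, where $k(t)=(1-|t|)^q$. Hence $\mathbb ET^0=q^2\langle g,(K\otimes K)g\rangle$, where $K$ is the integral operator with this kernel. Since $k''\ge cq^2$ on $(0,1/q)$,

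$$\hat k_j:=\int_{-1}^1k(t)\cos(\pi jt)\,dt=2\int_0^1k''(t)\frac{1-\cos\pi jt}{(\pi j)^2}\,dt\ge\frac{cq}{q^2+j^2}.$$

Expand $k$ in its Fourier series of period two. Dropping the positive semidefinite constant and sine terms of $k(u-u')$ gives $K\succeq\frac12\sum_{j\ge1}\hat k_j\,e_je_j^*$. This proves (7) for $r\ge8$.

For $r\le7$, let $F$ be the copula distribution function. Then

$$\mathbb ET^0=\int F^2\,dF-2\int uvF\,dF+2\int F^2\,du\,dv-\tfrac19.$$

Using $4\int uvF\,du\,dv=\frac13+\mathbb EU^2V^2$, this equals

$$\int(F-uv)^2\,dF+2\int(F-uv)^2\,du\,dv\ \ge\ \frac2{\pi^4}\sum_{j,l}\frac{\hat g_{jl}^2}{j^2l^2}.$$

This again gives (7). $\square$

**Lemma 6.** *Take weights $a_z\ge0$ supported on clusters with $n_z\ge4$, and resolutions $h_z\in(0,1]$. Put*

$$S=\sum a_z\|g_z\|^2,\qquad B=\sum a_zh_z^{2s},\qquad \sigma^2=\sum\frac{a_z^2}{\omega(n_zh_z)}.$$

*If the weights are not all zero, the within-cluster test detects all alternatives with $g_z\in\mathcal G$ and $S\ge C(B+\sigma)$.*

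**Proof.** By Lemma 5, the critical value is at most $C\sigma$. Since $a_z/\sqrt{\omega(n_zh_z)}\le\sigma$, the variance of $\sum a_z\xi_z$ is at most $C(\sigma^2+\sigma S)$. Markov's inequality gives

$$\mathbb P\Big(\sum a_zQ_z<\kappa S/2\Big)\le2\tau+2C_\tau B/S.$$

Take $\tau=\alpha/8$ and apply Chebyshev's inequality to $\sum a_z\xi_z$. $\square$

**Proof of the upper bound in Theorem 2.** For $n_z\le3$ put $h_z=1$. For $n_z\ge4$, let $h_z$ be the largest $h\le1$ with $h^{2s}\omega(n_zh)\le p_z/(2\rho)$.

We have $\sum p_zh_z^{2s}\le2\rho$. Otherwise, shrink all $h_z$ by a common factor until this sum equals $2\rho$. The shrunken values satisfy

$$\sum_{n_z\ge4}h_z^{4s}\omega(n_zh_z)\le\sum_z\frac{p_zh_z^{2s}}{2\rho}=1,$$

which contradicts the definition of $\rho$.

Take $a_z=p_z\mathbf 1\{h_z<1\}$. Then $B\le2\rho$. The inequality defining $h_z$ is an equality when $h_z<1$, so $\sigma^2=2\rho B\le4\rho^2$. The omitted clusters have total weight at most $2\rho$. Hence $S\ge I(X;Y|Z)-2L^2\rho$ by (1), and Lemma 6 applies. If all weights vanish, then $\rho\ge1/2$ and the bound follows from (1). $\square$

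**Proof of the upper bound in Theorem 3.** Write $h=h_*$. By (1) we may assume $h\le1/6$. With sums over $n_z\ge4$, put

$$W=\sum\omega(n_zh),\qquad A=\sum n_ze^{-1/(n_zh^2)}.$$

Then $h^{4s}W+(h^{2s+1}A)^2=1$. Let $\beta>0$ be a small constant, chosen below. If $h^{4s}W\ge\beta$, apply Lemma 6 with $h_z=h$ and $a_z=\omega(n_zh)/W$. Here $S=\|g\|^2$, $B=h^{2s}$ and $\sigma^2=1/W\le h^{4s}/\beta$, as required.

Now suppose $h^{4s}W<\beta$. Clusters with $n_zh\le8$ contribute at most $Ce^{-1/(8h)}h^{-8}W\le C\beta h^{-2s-1}$ to $A$. For small $\beta$, the contribution $A'$ of the other clusters therefore satisfies

$$h^{2s+1}A'\ge\tfrac12,\qquad \sum_{n_zh>8}n_z^2/A'^2\le4\beta. \tag{8}$$

*Mean of $S_z$.* If $U$ is uniform and $B\mid U\sim\mathrm{Bin}(N,U)$, then $B$ is uniform on $\{0,\dots,N\}$. The two conditional expectation operators between $U$ and $B$ are adjoint and preserve polynomial degrees up to $N$. In degree $j$, they multiply the leading coefficient by $N(N-1)\cdots(N-j+1)$ and by $1/[(N+2)\cdots(N+j+1)]$. It follows that $\mathbb E[P_j^N(B)\mid U]=\sqrt{\lambda_j}\,P_j(U)$.

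The two reference groups are independent, so $\mathbb ES_z=\gamma$, where $\gamma_{jl}=\langle g,P_j\otimes P_l\rangle$. The Legendre differential equation and (4) give

$$|\gamma|^2\ge\|g\|^2-\frac{\|\nabla g\|^2}{(d+1)^2}\ge\tfrac12\|g\|^2-Ch^{2s}. \tag{9}$$

*Covariance of $S_z$.* Let $\tilde S$ be $S_z$ without the factors $(\lambda_j\lambda_l)^{-1/2}$, and condition on the grid formed by the reference groups. Since $1+g\le1+L$, orthonormality bounds the expected conditional covariance by $(1+L)\mathrm{Id}/N$.

The conditional mean is $M_0+M_1$, with $M_0$ coming from the density $1$ and $M_1$ from $g$. The spacings of $N$ uniform points have second moments $(1+\mathbf 1\{b=b'\})/[(N+1)(N+2)]$, so $\mathbb EM_0M_0^\top=\mathrm{Id}/(N+2)^2$. Bessel's inequality and (5) give

$$\mathbb E|M_1|^2\le(N+1)^2\,\mathbb E\int g^2a\le4\|g\|^2.$$

Finally, $d\le(N+1)/2$ implies $\lambda_d^{-2}\le e^{24d^2/n_z}\le e^{1/(n_zh^2)}$. Altogether,

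$$\operatorname{Cov}S_z\preceq e^{1/(n_zh^2)}\big(C\,\mathrm{Id}/n_z+\Gamma_z\big),\qquad \Gamma_z\succeq0,\qquad \operatorname{tr}\Gamma_z\le8\|g\|^2.$$

*Power.* By (8), the matrix $\bar\Sigma=\sum b_z^2\operatorname{Cov}S_z$ satisfies $\bar\Sigma\preceq C\,\mathrm{Id}/A'+\Gamma$, with $\Gamma\succeq0$ and $\operatorname{tr}\Gamma\le32\beta\|g\|^2$. Also $d/A'\le h^{2s}$.

The statistic (3) has mean $(1-\sum b_z^2)|\gamma|^2\ge(1-4\beta)|\gamma|^2$. Its variance is at most

$$4\gamma^\top\bar\Sigma\gamma+2\|\bar\Sigma\|_F^2\le C\big(h^{4s}+h^{2s}\|g\|^2+\beta\|g\|^4\big),$$

with $C$ independent of $\beta$. Taking $g=0$ shows that the critical value is at most $Ch^{2s}$. Choose $\beta$ small. By (9) and Chebyshev's inequality, the power is at least $1-\alpha$ once $\|g\|^2/h^{2s}$ exceeds a large constant. $\square$

## C Proofs of the lower bounds

We use random sign perturbations and the second moment method of Ingster. The first step is a Ramsey argument of the kind used for decision trees by Moran, Snir and Manber (1985).

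### C.1 Reduction to ranks

**Lemma 7.** *Fix a test $\varphi$, finitely many configurations $(g_1,\dots,g_m)$, and $\beta>0$. There are continuous marginals and a randomized test $\varphi^*$ based on the within-cluster ranks such that $|\mathbb E\varphi-\mathbb E\varphi^*|\le4\beta$ in each configuration.*

**Proof.** Choose $M\ge n$ so large that two conditions hold. First, averaging the copula densities over the cells of the regular $M\times M$ grid changes each sample law by at most $\beta$ in total variation. Second, with probability at least $1-\beta$, no two observations of a cluster share a grid row or column.

List any set $E$ of $2n$ positive integers increasingly, and cut it into blocks of lengths $n_1,n_1,\dots,n_m,n_m$. Given a rank configuration $\pi$, assign these integers to the $x$- and $y$-coordinates of the clusters according to $\pi$. Add independent uniform $[0,1)$ variables, and let $\bar\varphi(E,\pi)$ be the resulting mean of $\varphi$.

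Color $E$ by the vector $(\bar\varphi(E,\pi))_\pi$, rounded down to multiples of $\beta$. By Ramsey's theorem, there are $2mM$ integers all of whose $2n$-subsets have one color $\varphi^*$. Cut these integers into $2m$ consecutive blocks of length $M$. Let each marginal be uniform on the union of the intervals $[k,k+1)$, with $k$ in its block.

Under an averaged density, positions within cells are independent and uniform. Given cells without a shared row or column, the conditional mean of $\varphi$ is thus within $\beta$ of $\varphi^*(\pi)$. Shared rows or columns cost $\beta$, and undoing the averaging for both tests costs $2\beta$. $\square$

To prove a lower bound, it therefore suffices to find a finitely supported prior on alternatives whose rank law has total variation distance less than $1-2\alpha$ from the null law.

### C.2 The perturbations

Fix a smooth even function $\chi$ that is supported in $[-\frac14,\frac14]$ and equals one on $[-\frac18,\frac18]$. For $J\ge4$ and $a\in\{J+1,\dots,2J\}$, put $\xi_a^\pm=8\pi(8J\pm a)$. With $x=u-\frac12$, define

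$$\Psi_a(u)=-\chi(x)\sum_\pm J^{-1/2}(\xi_a^\pm)^{-5/2}\sin(\xi_a^\pm x),\qquad \phi_a=\Psi_a'''.$$

Then $|\Psi_a^{(k)}|\le C_kJ^{k-3}$. Each $\phi_a$ is supported in $[\frac14,\frac34]$, symmetric about $\frac12$, and orthogonal to all polynomials of degree at most two. Trigonometric orthogonality on $|x|\le\frac18$ and on $|x|\le\frac14$ gives, for real vectors $t$,

$$\Big\|\sum t_a\phi_a\Big\|\asymp|t|,\qquad \Big\|\sum t_a\phi_a^{(k)}\Big\|\le C_kJ^k|t|. \tag{10}$$

The pairing of frequencies provides the estimate

$$\sup_v\Big|\int_0^v\phi_a\Psi_b''\Big|\le CJ^{-2}\qquad\text{for all }a,b. \tag{11}$$

To prove it, note that

$$\phi_a\Psi_b''=\frac{\chi^2}J\sum_{\sigma,\tau\in\{+,-\}}\Big(\frac{\xi_a^\sigma}{\xi_b^\tau}\Big)^{1/2}\cos(\xi_a^\sigma x)\sin(\xi_b^\tau x)+O(J^{-2}).$$

Convert the products to sums. Terms with frequency at least $cJ$ have primitives of size $O(J^{-2})$. The two remaining terms combine to

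$$\frac{\chi^2}{2J}\Big[\Big(\frac{\xi_a^+}{\xi_b^+}\Big)^{1/2}-\Big(\frac{\xi_a^-}{\xi_b^-}\Big)^{1/2}\Big]\sin\big(8\pi(b-a)x\big).$$

This vanishes for $a=b$. Otherwise the bracket is $O(|a-b|/J)$, and one integration by parts proves (11).

For independent uniform signs $\theta_{ab}$, set

$$g_\theta=\frac\varepsilon J\sum_{a,b}\theta_{ab}\,\phi_a\otimes\phi_b,\qquad \varepsilon=\eta J^{-s}.$$

By (10) and interpolation, $\|g_\theta\|\asymp\varepsilon$ and $\|g_\theta\|_{H^s}\le C\eta$. Since $s\ge1$, also $\|g_\theta\|_\infty\le C\varepsilon J\le C\eta$. We take $\eta$ small enough that $g_\theta\in\mathcal G$ and $\|g_\theta\|_\infty\le\frac12$.

### C.3 Small clusters

**Lemma 8.** *Let $\mathcal L_\theta$ be the likelihood ratio of the ranks of one cluster of size $4\le r\le J$, under $g_\theta$ relative to $H_0$. Then*

$$\mathbb E_\theta\mathbb E_0(\mathcal L_\theta-1)^2\le C\eta^2J^{-4s}(r/J)^8.$$

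**Proof.** We use a standard bound for Bernstein polynomials. If $b(t)=\sum_j\sigma_j\binom Njt^j(1-t)^{N-j}$ with $|\sigma_j|\le1$, then

$$|b^{(k)}(t)|\le C_k\min\Big\{N,\sqrt{N/(t(1-t))}\Big\}^k. \tag{12}$$

The first bound follows by differencing the coefficients. For the second, expand the likelihood ratio of $N$ Bernoulli$(t+y)$ trials to $N$ Bernoulli$(t)$ trials in powers of $y$. The coefficient of $y^k$ has squared $L^2$-norm $\binom Nk(t(1-t))^{-k}$. Apply Cauchy–Schwarz.

For uniform order statistics $U_{(1)}<\dots<U_{(r)}$ and distinct $k_1,\dots,k_\ell$, write

$$M_{\mathbf a}(k_1,\dots,k_\ell)=\mathbb E\prod_{t=1}^\ell\phi_{a_t}(U_{(k_t)}),\qquad \kappa=(r/J)^2.$$

*Step 1: for $\ell=1,3$ and every $K$, we have $|M_{\mathbf a}|\le C_KJ^{-K}$.* Order the indices increasingly and condition on the differences between these order statistics. Let $\Delta$ be their span. The smallest one has density proportional to $u^{k_1-1}(1-\Delta-u)^{r-k_\ell}$.

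Where the product of the $\phi_{a_t}$ is nonzero, both $u$ and $1-\Delta-u$ are at least $\frac14$. By (12), the $k$-th derivative of the density is $O(r^{1+k/2})$ there. As a function of $u$, the product is a sum of boundedly many complex exponentials, each multiplied by a smooth compactly supported amplitude with bounded derivatives. All frequencies have modulus at least $16\pi J$, because $\xi_a^\pm\in[48\pi J,80\pi J]$. Integrating by parts $k$ times gives $O(r^{1+k/2}J^{-k})=O(J^{1-k/2})$.

*Step 2: for $\ell=2$, all absolute row and column sums of $M_{ab}$ are at most $C\kappa$.* Fix $k<r$ and numbers $|\sigma_l|\le1$. Given $U_{(k)}=u\in[\frac14,\frac34]$, let $p(v)$ be the sum over $l>k$ of $\sigma_l$ times the conditional density of $U_{(l)}$. Then

$$p(v)=\frac{r-k}{1-u}\,b\Big(\frac{v-u}{1-u}\Big),$$

with $b$ as in (12) and $N=r-k-1$. Hence $|p^{(j)}(u)|\le Cr^{j+1}$ for $j\le2$, and

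$$\int_u^{3/4}|p'''|\le Cr\int_0^1\min\{r,\sqrt{r/t}\}^3\,dt\le Cr^3.$$

Three integrations by parts yield

$$\sum_{l>k}\sigma_l\,\mathbb E[\phi_b(U_{(l)})\mid U_{(k)}=u]=-\sigma_{k+1}\frac{r-k}{1-u}\Psi_b''(u)+O(\kappa). \tag{13}$$

Multiply by $\phi_a(u)f_k(u)$, where $f_k$ is the density of $U_{(k)}$, and integrate. Since $f_k$ is unimodal and at most $r$, the function $f_k(u)/(1-u)$ has supremum and total variation $O(r)$ on $[\frac14,\frac34]$. By (11), the integral is $O(\kappa)$.

Choosing $\sigma_l=\operatorname{sign}M_{ab}(k,l)$ bounds the sum over $l>k$. Reflection handles $l<k$, and exchanging $a$ and $b$ handles columns.

*Step 3: for $\ell=4,5$, we have $|M_{\mathbf a}|\le C\kappa$.* Condition on all the chosen order statistics except the smallest and the largest. These two are then independent. Whenever the other factors are nonzero, each of the two contributes a conditional mean of size $O(r/J)$, by (13) and its reflection.

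*Step 4: summing the expansion.* Write $\mathcal L_\theta=1+\sum_{\ell=1}^r\mathcal L_\ell$, where

$$\mathcal L_\ell=\mathbb E_0\Big[\sum_{|E|=\ell}\prod_{i\in E}g_\theta(U_i,V_i)\ \Big|\ \text{ranks}\Big].$$

Before conditioning, the products for different sets $E$ are orthogonal. Since $\varepsilon\le1/J$ and $r\le J$,

$$\mathbb E_0\Big(\sum_{\ell\ge6}\mathcal L_\ell\Big)^2\le\sum_{\ell\ge6}\binom r\ell(C\varepsilon^2)^\ell\le Cr^6\varepsilon^{12}\le C\varepsilon^4\kappa^4.$$

Now let $\ell\le5$, and let $R,R'$ be the two rank vectors. With $\mathbf i$ ranging over ordered $\ell$-tuples of distinct indices,

$$\mathcal L_\ell=\frac{(\varepsilon/J)^\ell}{\ell!}\sum_{\mathbf a,\mathbf b}\Big(\prod_t\theta_{a_tb_t}\Big)T_{\mathbf{ab}},\qquad T_{\mathbf{ab}}=\sum_{\mathbf i}M_{\mathbf a}(R_{\mathbf i})M_{\mathbf b}(R'_{\mathbf i}).$$

Let $\Gamma^{\mathbf a}$ be the Gram matrix of the variables $M_{\mathbf a}(R_{\mathbf i})$. Independence of $R$ and $R'$ gives $\mathbb E_0T_{\mathbf{ab}}^2=\langle\Gamma^{\mathbf a},\Gamma^{\mathbf b}\rangle_F$. All mixed moments of the signs are nonnegative, and $\mathbb E(\sum\theta_{ab})^{2\ell}\le CJ^{2\ell}$. Therefore

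$$\mathbb E_\theta\mathbb E_0\mathcal L_\ell^2\le C\varepsilon^{2\ell}\max_{\mathbf a}\|\Gamma^{\mathbf a}\|_F^2. \tag{14}$$

- For $\ell=1,3$, Step 1 bounds (14) by $C\eta^2J^{-4s-8}$.
- For $\ell=2$, Step 2 bounds an entry of $\Gamma^{\mathbf a}$ by $C\kappa^2/r$ if the two tuples have the same index set, and by $C\kappa^2/r^2$ otherwise. There are $O(r^2)$ entries of the first kind and $O(r^4)$ of the second. So (14) is at most $C\varepsilon^4\kappa^4$.
- For $\ell=4,5$, the matrix $\Gamma^{\mathbf a}$ is dominated by the Gram matrix of the unconditioned products $\prod_t\phi_{a_t}(U_{i_t})$. These are bounded, and orthogonal for different index sets, so $\|\Gamma^{\mathbf a}\|_{\rm op}\le C$. Step 3 gives $\|\Gamma^{\mathbf a}\|_F^2\le C\operatorname{tr}\Gamma^{\mathbf a}\le Cr^\ell\kappa^2$. Since $\varepsilon\le1/J$, (14) is again at most $C\varepsilon^4\kappa^4$.

The triangle inequality completes the proof. $\square$

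### C.4 Large clusters

Transform both coordinates to standard normal marginals. The *residuals* of a cluster are its observations minus their mean. They determine its ranks.

**Lemma 9.** *Suppose $\mathcal N(1/J)\le J^{4s+2}$, and let all clusters with $n_z>J$ share one random $g_\theta$. The joint law of their residuals has $\chi^2$-divergence at most $C\eta$ from its null law.*

**Proof.** Sums over $z$ in this proof run over $n_z>J$. The assumption gives

$$\sum n_z^2\le J^{4s+2},\qquad \sum n_ze^{-J^2/n_z}\le J^{2s+1}. \tag{15}$$

Call a quantity *negligible* if it is at most $C_K\varepsilon J^{-K}$ in modulus for every $K$.

Let $\Phi$ be the standard normal distribution function, and put $G_\theta(x)=g_\theta(\Phi(x_1),\Phi(x_2))$. This function is supported in a fixed square. By (10), $\|G_\theta\|_{L^2(\mathbb R^2)}\le C(\varepsilon/J)|\theta|$ for all real arrays $\theta$. For sign arrays, the Fourier transform $\hat G_\theta(\xi)$ is $O(\eta)$ everywhere and negligible on $|\xi|\le2J$. The latter follows by repeated integration by parts, because $\xi_a^\pm\Phi'\ge12\pi J$ on the support.

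*Step 1: an exact second moment formula.* Consider a cluster of size $r>J$. Under $H_0$, its residuals $\mathsf r_i$ are independent of its mean $T\sim N(0,\mathrm{Id}/r)$. Their likelihood ratio is thus $\mathbb E_T\prod_i(1+G_\theta(\mathsf r_i+T))$. Let $K_r(\theta,\theta')\ge0$ be the null inner product of two such ratios, written with independent copies $T,T'$.

The variable $\mu=(T'-T)/2\sim N(0,\mathrm{Id}/(2r))$ is independent of the points $x_i=\mathsf r_i+(T+T')/2$. Relative to iid standard normal points, the $x_i$ have density

$$2e^{-r|\bar x|^2/2}=2\,\mathbb E_\nu\prod_ie^{\mathrm i\nu\cdot x_i},\qquad \nu\sim N(0,\mathrm{Id}/r).$$

With $\gamma$ the standard normal density on $\mathbb R^2$, it follows that

$$K_r=2\,\mathbb E\,\Lambda(\mu,\nu)^r,\qquad \Lambda(\mu,\nu)=\int(1+G_\theta(x-\mu))(1+G_{\theta'}(x+\mu))\,e^{\mathrm i\nu\cdot x}\gamma(x)\,dx.$$

The factor $2e^{-r|\nu|^2/2}$ changes the law of $\nu$ to $N(0,\mathrm{Id}/(2r))$. Write $\tilde{\mathbb E}_r$ for expectation over $(\mu,\nu)$ after this change, and put

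$$\zeta=(e^{|\nu|^2/2}\Lambda-1)\,\mathbf 1\{|\nu|\le1\}.$$

We have $|\Lambda-e^{-|\nu|^2/2}|\le C\eta$, and $\mathbb P(|\nu|>1)=e^{-r/2}$ before the change. Hence

$$e_r:=|K_r-\tilde{\mathbb E}_r(1+\zeta)^r|\le C\eta r(1+C\eta)^re^{-r/2},$$

which is negligible. Now use $|(1+\zeta)^r-1-r\zeta|\le e^{r|\zeta|}-1-r|\zeta|$ and $e^t-t\le e^{t^2}$ to obtain

$$K_r\le\exp\big(e_r+r|\tilde{\mathbb E}_r\zeta|\big)\ \tilde{\mathbb E}_r\,e^{r^2|\zeta|^2}. \tag{16}$$

*Step 2: the bilinear term.* For $|\nu|\le1$, the terms of $\Lambda$ that are linear in $G_\theta$ or $G_{\theta'}$ are bounded by $C\int|\hat G(\xi)|e^{-|\xi+\nu|^2/2}d\xi$. They are therefore negligible, uniformly in $\mu$. Up to a negligible error, $\zeta$ equals

$$q(\mu,\nu)=\mathbf 1\{|\nu|\le1\}\,e^{|\nu|^2/2}\int G_\theta(x-\mu)G_{\theta'}(x+\mu)e^{\mathrm i\nu\cdot x}\gamma(x)\,dx.$$

Fix the sign array $\theta'$. By Cauchy–Schwarz, $q(\mu,\nu)$ is a linear form in $\theta$ whose coefficient vector has norm at most $\sigma:=C\varepsilon^2/J$.

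Averaging over $\mu$ in Fourier variables shows that $\bar q_r=\tilde{\mathbb E}_rq$ satisfies

$$|\bar q_r|\le C\sup_{|\nu|\le1}\iint|\hat G_\theta(\xi)|\,|\hat G_{\theta'}(\xi')|\,e^{-|\xi-\xi'|^2/(4r)}e^{-|\xi+\xi'+\nu|^2/2}\,d\xi\,d\xi'.$$

The product of the two exponentials is at most $Ce^{-|\xi'|^2/(4r)}e^{-|\xi+\xi'|^2/8}$. Young's convolution inequality gives, for every real array $\theta$,

$$|\bar q_r|\le C\,\|G_\theta\|\ \big\|e^{-|\cdot|^2/(4r)}\hat G_{\theta'}\big\|.$$

Split the last norm at $|\xi'|=2J$. The coefficient vector of $\bar q_r$ then has norm at most

$$\sigma_r:=C\frac{\varepsilon^2}J\big(e^{-J^2/r}+J^{-4s-2}\big).$$

By (15), $\sum n_z\sigma_{n_z}\le C\eta^2$ and $\sum n_z^2\sigma^2\le C\eta^4$.

*Step 3: multiplying over clusters.* By (15), the negligible errors in (16) sum to $O(\eta)$. With independent pairs $(\mu_z,\nu_z)$,

$$1+\chi^2=\mathbb E_{\theta,\theta'}\prod_zK_{n_z}\le e^{C\eta}\,\mathbb E\exp\Big(\sum n_z|\bar q_{n_z}|+2\sum n_z^2|q(\mu_z,\nu_z)|^2\Big).$$

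Condition on everything except $\theta$. A complex Rademacher sum $Y$ with coefficient norm at most $v$ satisfies $\mathbb Ee^{|Y|^2/(4v^2)}\le2$. Also $|Y|\le v+|Y|^2/(4v)$.

The exponent is therefore at most $C\eta^2+\sum_jt_j|Y_j|^2/(4v_j^2)$, for such sums $Y_j$ and weights $t_j\ge0$ with $\sum t_j\le C\eta^2\le1$. Hölder's inequality gives $1+\chi^2\le e^{C\eta}$. $\square$

### C.5 Completion of the lower bounds

**Proof of Lemma 1.** Let $F(g)$ be the probability that three points form a monotone pattern, minus $\frac13$. This is a cubic polynomial functional of $g$. Since $P_2$ is symmetric about $\frac12$, its derivative at $g=0$ in the direction $P_2\otimes P_2$ is

$$\frac13\sum_{k=1}^3\big(\mathbb EP_2(U_{(k)})\big)^2>0,$$

where the order statistics come from three points. This directional derivative stays above some $c>0$ in a sup-norm neighborhood of zero.

We have $|F(g_\theta)|\le C\eta$. For small $\eta$ there is therefore a number $t_\theta$ such that

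$$\tilde g_\theta=g_\theta+t_\theta\,P_2\otimes P_2,\qquad F(\tilde g_\theta)=0,\qquad |t_\theta|\le C|F(g_\theta)|.$$

Lemma 8 with $r=4$ gives $\mathbb Et_\theta^2\le C\eta^2J^{-4s-8}$.

Our prior is the law of $\tilde g_\theta$. For small $\eta$ it is supported in $\mathcal G$. Orthogonality gives $\|\tilde g_\theta\|\ge\|g_\theta\|$, so $I(\tilde g_\theta)\ge c\eta^2J^{-2s}$ by (1).

The function $\tilde g_\theta$ is invariant under reflection of either coordinate. The two monotone patterns of three points are thus equally likely, and so are the other four. Since $F(\tilde g_\theta)=0$, all six are equally likely. For every $\theta$, clusters with $n_z\le3$ therefore have exactly the null rank law.

The other clusters contain $n'$ observations in total, where

$$n'J^{-8}\le\sum_{n_z\ge4}\omega(n_z/J)\le J^{4s}.$$

We move their rank law to the null law in three steps, and bound the total variation cost of each.

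1. Replace $\tilde g_\theta$ by $g_\theta$. The Kullback–Leibler divergence is at most $2t_\theta^2$ per observation. By Pinsker's inequality, the cost is at most $(n'\mathbb Et_\theta^2)^{1/2}\le C\eta$.
2. For each $\theta$, replace the rank laws of clusters with $4\le n_z\le J$ by null laws. By Lemma 8 and Pinsker's inequality, the average cost is at most $C\eta$.
3. Replace the remaining mixture, over clusters with $n_z>J$, by the null law. By Lemma 9, the cost is at most $C\sqrt\eta$. $\square$

**Proof of the lower bound in Theorem 3.** Take $J=\lceil4/h_*\rceil\le5/h_*$. The function $h^{4s+2}\mathcal N(h)$ is nondecreasing, so Lemma 1 applies. Choose $\eta$ with $C\sqrt\eta<1-2\alpha$ and use Lemma 7.

For the statement on normal marginals, all $n_z$ exceed $J$. Use the prior $g_\theta$, and under both hypotheses draw the marginal means independently from $N(0,\tau^2)$. This leaves the residuals unchanged. Given the unshifted data with cluster mean $\bar x$, the observed cluster mean has a law within $|\bar x|/\tau$ of $N(0,\tau^2\mathrm{Id})$ in total variation. As $\tau\to\infty$, the distance between the two full mixtures is therefore at most the distance between their residual laws plus $o(1)$. Lemma 9 finishes the proof. $\square$

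**Proof of the lower bound in Theorem 2.** Let $(h_z)$ attain $\rho$. Put $g_z=0$ if $h_z=0$. Otherwise take $J_z=\lceil4/h_z\rceil$ and draw the signs independently for each cluster. Use $\tilde g_\theta$ if $n_z\le3$ and $g_\theta$ if $n_z\ge4$. Every resulting alternative has CMI at least $c\eta^2\rho$.

Clusters with $n_z\le3$ have null ranks. For each other cluster, the mixture of rank laws has $\chi^2$-divergence at most $C\eta^2h_z^{4s}\omega(n_zh_z)$. If $n_z\le J_z$, this follows from Lemma 8 and convexity. If $n_z>J_z$, it follows from the bound for the full copula sample,

$$1+\chi^2=\mathbb E(1+\langle g_\theta,g_{\theta'}\rangle)^{n_z}\le\mathbb Ee^{n_z\langle g_\theta,g_{\theta'}\rangle}\le\exp\big(C\eta^4J_z^{-4s-2}n_z^2\big),$$

because $J_z^{-4s-2}n_z^2\le h_z^{4s}\omega(n_zh_z)\le1$.

By independence, the total divergence is at most $e^{C\eta^2}-1$. Take $\eta$ small and apply Lemma 7. $\square$

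## D Proof of Corollary 4

Let $h_1<1$ solve $mh^{4s}\omega(rh)=1$. Then $h_1^{2s}$ is the maximum displayed in the corollary. Taking all $h_z=h_1$ gives $\rho\ge h_1^{2s}$. Conversely, every feasible vector satisfies

$$\frac1m\sum_zh_z^{2s}\le h_1^{2s}+\sum_{h_z>h_1}\frac{h_z^{4s}\omega(rh_z)}{mh_1^{2s}\omega(rh_1)}\le2h_1^{2s}.$$

Let $h_2<1$ solve $nh^{2s+1}e^{-1/(rh^2)}=1$. Halving $h$ at least halves both terms of $h^{4s+2}\mathcal N(h)$, so $h_*\asymp\min\{h_1,h_2\}$.

With $y=1/(rh_2^2)$ and $x=m/r^{s-1/2}$, we have $y^{s+1/2}e^y=x$. For $x\le1$, this gives $h_2^{2s}\asymp n^{-2s/(2s+1)}\le h_1^{2s}$, which is regime I. For $x\ge1$, it gives $h_2^{-2}\asymp r\log(ex)$.

If $m\le r^{4s}$, then $h_1^{-2}=r(m/r^{2s-1})^{1/(2s+1)}$. This is at most $r$ for $m\le r^{2s-1}$, and $\log(ex)\asymp\log r$ for $r^{2s-1}\le m\le r^{4s}$. Comparing $h_1$ with $h_2$ yields regimes II and III.

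If $m\ge r^{4s}$, then $h_1^{-2}\ge r\,m^{1/(4s+8)}\ge c\,h_2^{-2}$, which is regime IV. $\square$
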